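# The Cost of Guaranteeing Participation in Distributed Coded Machine Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the incentive model of Ding, Fang, Duan and Huang for coded machine learning, each worker bears a cost for as long as the whole computation runs. A reward that suffices when everyone joins may fail when few do, so non-participation can be an equilibrium. This paper asks what it costs to make full participation the only outcome of iterated dominance, when a worker's reward is nonnegative and depends only on his finishing position. We use their large-scale runtime model under complete information, with loads in fixed proportions and shifted exponential computation times whose shapes lie in a fixed compact range. With $N$ workers, the worst-case cost factor is $(1+o(1))\ln N$ under flat rewards. It is $(1+o(1))\ln\ln N$ under rank prizes with runtime-optimal loads. Our main result is that staggering the loads reduces the factor to $1+O(\eta^{2/3})$, where $\eta$ is the fastest worker's share of the optimal team's speed. This may require very large prizes. Prizes of the order of the platform's total cost give a factor $1+o(1)$ when the speeds in an $n$-worker team differ by a factor $o(\sqrt{n/\ln n})$, and the exponent $1/2$ is best possible.

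## I. Introduction

### A. Background and Motivations

Coding lets a platform complete a distributed computation without waiting for its slowest workers [2], [3]. Ding, Fang, Duan and Huang [1] study how to recruit these workers. Their platform announces loads and a reward for each finishing position. Under complete information, it selects the workers with the lowest cost-performance ratios and pays each his expected cost. Their solution fixes only the expected rewards and leaves their division among finishing positions open.

These expectations assume that all selected workers join. Yet a worker is occupied until the round ends, and the round is longer when others stay away. Suppose three identical workers finish a task in time $1/3$, at unit cost per unit time, and each is promised $1/3$. A worker who joins alone works for time $1$ and loses money. Hence it is a strict equilibrium for nobody to join.

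The platform can remove this equilibrium by promising slightly more than $1$, $1/2$ and $1/3$. The first worker then joins regardless, the second follows, and so does the third. The bill rises from $1$ to $11/6$.

**Question 1.** *How much does it cost to guarantee that the selected workers participate?*

Finishing positions may help. A first prize is easier to win when turnout is low, which is when participation is most costly. However, position reflects the number of rivals, whereas runtime reflects their total speed.

**Question 2.** *How far can rank prizes reduce this cost for heterogeneous workers?*

Finally, the loads determine the distribution of the finishing order, and thus what a position reveals about turnout.

**Question 3.** *Are runtime-optimal loads still the right choice when participation must be guaranteed?*

### B. Contributions

The following results use complete information, the large-scale runtime model of [1], and computation-time shapes in a fixed compact range. Factors are relative to the optimal cost in [1].

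- *Sharp costs of flat rewards and rank prizes:* The worst-case factor is $(1+o(1))\ln N$ for flat rewards. For rank prizes with the loads of [1], it is $(1+o(1))\ln\ln N$.
- *An asymptotically free guarantee:* Staggered loads and first prizes give a factor $1+O(\eta^{2/3})$. It is bounded over all markets and tends to one as the fastest worker's share $\eta$ tends to zero.
- *A threshold for moderate prizes:* If the team's speeds differ by a factor $o(\sqrt{n/\ln n})$, flat rewards and a rarely paid bounded bonus give a factor $1+o(1)$. If they may differ by $n^{1/2+\epsilon}$, even polynomially large prizes can fail to do so.

We also extend the upper bounds to private costs, with a guarantee over pure equilibria, and the staggered mechanism to exact runtimes.

### C. Related Work

Load assignment for heterogeneous coded computation is studied in [3], [4]. The journal version of [1] also allows private performances [5]. Other work uses prizes to raise workers' CPU effort [6], or bounties to deter withholding in threshold tasks [7]. Our concern is the multiplicity of participation equilibria.

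Sequential subsidies as in our example are the divide-and-conquer contracts of Segal [8] and Winter [9], developed further in [10], [11]. Theorem 1 applies that idea. Unique implementation has also been studied with private contracts [12] and designed monitoring [13].

Payments that depend directly on turnout can remove the coordination problem [14], [15], and so would an hourly wage here. We keep the instruments of [1], namely sums fixed in advance for each finishing position.

Two further ideas are borrowed. Morgan [16] uses competition for a prize to offset a positive externality. Mirrlees [17] attaches large transfers to rare but informative events. To our knowledge, the $\ln\ln N$ bound and the use of loads to make positions reveal turnout are new.

Section II gives the model. Sections III and IV treat flat rewards and rank prizes, Section V gives extensions, and Section VI concludes. All proofs are in the appendices.

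## II. System Model and Preliminaries

### A. Worker Modeling: Costs and Performances

There are $N\ge3$ risk-neutral workers. With load $\ell_i$, worker $i$ finishes at time $\ell_i(a_i+E_i/\mu_i)$, where the $E_i$ are independent standard exponential variables. He bears a cost $c_i>0$ per unit time until the round ends.

We call $b_i=a_i\mu_i$ his *shape*. Throughout, $b_i\in[\underline b,\bar b]$ for fixed $0<\underline b<\bar b<\infty$. Constants in upper bounds depend only on this interval. Costs and speeds are otherwise arbitrary.

### B. Platform Modeling: Load Assignment and Runtime

The task has size $1$, loads are real numbers, and any returned results of total load $1$ suffice for decoding. The platform fixes load proportions by choosing an *offset* $s_i\in(0,1)$ for each worker. Define

$$
w_i=\frac{s_i}{a_i},\quad h_i=\frac{b_i}{s_i},\quad Z_i=s_i+\frac{E_i}{h_i},\quad \alpha_i=\Pr(Z_i\le1),\quad \psi_i=w_i\alpha_i. \tag{1}
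$$

Let $\Psi(\mathcal S)=\sum_{i\in\mathcal S}\psi_i$. If the set $\mathcal S$ participates, worker $i$ receives load $w_i/\Psi(\mathcal S)$ and finishes at time $Z_i/\Psi(\mathcal S)$. This rescaling is how we extend [1] to partial turnout. Without it, a small group might never finish.

The expected returned load reaches $1$ at time $1/\Psi(\mathcal S)$. As in [1], [3], we take this large-scale value as the runtime. Worker $i$ thus finishes in time exactly when $Z_i\le1$.

We have $\psi_i=f(s_i,b_i)/a_i$, where $f(s,b)=s(1-e^{b-b/s})$ is strictly concave in $s$. Its maximizer is $s^*(b)=1-\ln(1+h)/h$, where $h>0$ solves $h-\ln(1+h)=b$. It is continuous and strictly increasing in $b$.

The offsets $s_i^*=s^*(b_i)$ give the *runtime-optimal loads* of [1, Lemma 1]. The resulting value of $\psi_i$ is the performance index $\phi_i$ of [1], which we call *speed*. Write $\Phi(\mathcal S)=\sum_{i\in\mathcal S}\phi_i$.

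Fix $\sigma>0$ such that $s^*(b)\in[2\sigma,1-\sigma]$ for all allowed shapes. By compactness and Taylor's theorem, there is $C\ge1$ such that every $s_i\in[\sigma,1-\sigma]$ satisfies

$$
\frac1C\le h_i\le C,\qquad \frac1C\le\alpha_i\le1-\frac1C,\qquad \frac{\psi_i}{\phi_i}\ge\max\Big\{\frac1C,\;1-C(s_i-s_i^*)^2\Big\}. \tag{2}
$$

### C. Two-Stage Game Formulation

In Stage I, the platform invites a nonempty set $\mathcal I$. For each invited worker it announces an offset, a flat reward $q_i\ge0$, and prizes $p_i^j\ge0$ for finishing in time in position $j$. A flat reward is equivalent in expectation to adding $q_i/\alpha_i$ to every prize. Until Section V, all parameters are commonly known.

In Stage II, invited workers decide simultaneously whether to join. Staying out pays zero. If $\mathcal S$ joins, worker $i\in\mathcal S$ has payoff $V_i(\mathcal S)-c_i/\Psi(\mathcal S)$, where

$$
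V_i(\mathcal S)=q_i+\sum_j p_i^j\Pr(Z_i\le1,\ i\text{ is }j\text{-th in }\mathcal S).
$$

The platform values time at $\gamma>0$. Under full participation its cost is

$$
W=\frac{\gamma}{\Psi(\mathcal I)}+\sum_{i\in\mathcal I}V_i(\mathcal I).
$$

Our benchmark is the optimum of [1, Theorem 1]:

$$
W^*=\min_{\mathcal S\ne\emptyset}\frac{\gamma+\sum_{i\in\mathcal S}c_i}{\Phi(\mathcal S)}. \tag{3}
$$

Fix a minimizing *team* $\mathcal T$, and put $\Phi=\Phi(\mathcal T)$ and $\eta=\max_{i\in\mathcal T}\phi_i/\Phi$. Then

$$
\gamma/\Phi\le W^*,\qquad c_i\le W^*\phi_i\quad(i\in\mathcal T). \tag{4}
$$

The second inequality is immediate for a one-worker team. Otherwise, removing a worker who violates it would improve (3).

**Definition 1 (Guaranteed Participation).** A mechanism *guarantees participation* if the invited workers can be labeled $1,\dots,n$ so that, with $[t]=\{1,\dots,t\}$,

$$
V_t(\mathcal S)\ge\frac{c_t}{\Psi(\mathcal S)}\qquad\text{for all }t\text{ and all }[t]\subseteq\mathcal S\subseteq\mathcal I. \tag{5}
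$$

After an arbitrarily small increase in the flat rewards, iterated deletion of strictly dominated strategies leaves only full participation. It is then the unique Nash equilibrium, pure or mixed. Conversely, if only full participation survives, the order of deletion gives (5). Taking $\mathcal S=\mathcal I$ shows that every such mechanism has $W\ge W^*$.

## III. Incentive Mechanism Design with Flat Rewards

We begin with mechanisms whose prizes are all zero. Let $H_N=\sum_{j=1}^N1/j$.

**Theorem 1.** *In every market of Section II, flat rewards can guarantee participation at cost at most $H_NW^*$. For every $N\ge3$, there is a market in which they cost at least $(\ln N-\ln\ln N)W^*$, whatever the invited set and offsets.*

Appendix I contains the proof. Worker $t$ must be paid as if only the first $t$ workers will join, and he receives this amount even when everyone joins.

## IV. Incentive Mechanism Design with Rank Prizes

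### A. Runtime-Optimal Loads

We now allow arbitrary prizes but keep the loads of [1].

**Theorem 2.** *Suppose $s_i=s_i^*$ for all invited workers. In every market of Section II, participation can be guaranteed at cost at most $(\ln\ln N+O(1))W^*$. For all large $N$, there is a market in which guaranteeing participation costs at least*

$$
\big(\ln\ln N-O(\ln\ln\ln N)\big)W^*.
$$

*In that market, the team contains all workers and speeds differ by a factor at most $N^{1/3}+1$.*

Appendix II contains the proof. Prizes reduce the loss exponentially, but it remains unbounded. A crowd of slow workers can make a worker's position look normal while most of the team's speed is absent.

### B. Staggered Loads

We next change the loads so that positions reveal missing speed. Invite $\mathcal T$ and give label $1$ to a fastest member. Label the others $2,\dots,n$ in nonincreasing order of $s_j^*$. With $x_j=\phi_j/\Phi$ and $0<\delta\le\sigma$, set

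$$
s_1=\max_{j\in\mathcal T}s_j^*,\qquad s_j=s_j^*-\delta\sum_{k=2}^j x_k\quad(j\ge2). \tag{6}
$$

Every worker with a label above $t$ now has a head start over worker $t$. These are the workers whose participation $t$ cannot take for granted in (5).

**Lemma 1.** *The offsets (6) are strictly decreasing and lie in $[\sigma,1-\sigma]$. Let $[t]\subseteq\mathcal S\subseteq\mathcal T$, and let $x=1-\Phi(\mathcal S)/\Phi$ be the missing share of speed. Then*

$$
\sum_{j\in\mathcal T\setminus\mathcal S}(s_t-s_j)\ge\frac{\delta x^2}{2\eta}, \tag{7}
$$

$$
\frac{\Psi(\mathcal S)}{\Phi}\ge\max\Big\{\frac\eta C,\;1-x-\eta-C\delta^2\Big\}. \tag{8}
$$

Appendix III contains the proof. The head starts are of first order in $\delta$ and accumulate over many workers. The speed lost through them is of second order, because the original loads were optimal. This gives our main result.

**Theorem 3.** *In every market of Section II, participation can be guaranteed at cost at most*

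$$
\big(1+O(\eta^{2/3})\big)W^*.
$$

*When $\eta$ is below a constant, it suffices to invite $\mathcal T$, use (6) with $\delta=\eta^{1/3}$, and offer each worker a first prize only.*

Appendix IV contains the proof. For small $\eta$, the platform keeps the worker selection of [1] and almost the same expected rewards. All weights $w_j$ except $w_1$ change by a relative amount $O(\eta^{1/3})$.

### C. Moderate Prizes

A worker with a large offset rarely finishes first, so his prize in Theorem 3 can be exponentially large in $n$. This is avoidable when speeds are not too dispersed. Let $R$ be the ratio of the largest to the smallest speed in $\mathcal T$.

**Theorem 4.** *There is a constant $\xi_0>0$ with the following property. If $n=|\mathcal T|\ge2$ and $\xi=R\sqrt{(\ln n)/n}\le\xi_0$, participation can be guaranteed at cost $(1+O(\xi^{2/5}))W^*$. Each worker receives a flat reward, plus a bonus of size $O(W^*)$ if he finishes ahead of a personal cutoff position. Under full participation, no bonus is paid with probability at least $1-1/n$.*

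Appendix V contains the proof. The bonus insures workers against low turnout. Theorem 4 covers the regime of [1], where the types are fixed and their populations grow. It also covers the hard market of Theorem 2, where staggering lowers the factor from about $\ln\ln N$ to $1+o(1)$.

The exponent $1/2$ in the condition on $R$ cannot be raised.

**Theorem 5.** *Fix $\epsilon\in(0,1/2)$ and $d>0$. There are $\kappa>0$ and a sequence of two-type markets with $|\mathcal T|=N$, $R\le N^{1/2+\epsilon}$ and $\eta\to0$ such that the following holds for all large $N$. Every mechanism that guarantees participation with prizes at most $N^dW^*$ costs at least $(1+\kappa)W^*$, whatever its invited set and offsets.*

Appendix VI contains the proof. The number of slow finishers fluctuates by about $\sqrt N$, which hides the absence of a smaller group of fast workers. Only very rare positions reveal that absence, so the large prizes of Theorem 3 are sometimes necessary.

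## V. Extensions

### A. Incomplete Information

Suppose the platform knows performances and type counts, but not individual costs. The mechanism of [1, Theorem 2] targets a team $\mathcal T'$ whose members satisfy $c_i\le\omega\phi_i$ for a threshold $\omega$. Its cost is $W^{\rm Inc}=\gamma/\Phi(\mathcal T')+\omega$.

Apply one of our constructions to the market $\mathcal T'$ with costs replaced by $\omega\phi_i$. Treat each invited worker as a *slot* reserved for his performance class $(\mu_i,a_i)$. Workers apply simultaneously. Within a class, applicants in a fixed priority order fill the slots in increasing order of label, and surplus applicants receive zero. As in [1], an indifferent worker applies.

**Proposition 1.** *This game has a pure Nash equilibrium, and every pure equilibrium fills all slots. The upper bounds of Theorems 1–4 hold for the resulting cost, under the same conditions, with $(\mathcal T',W^{\rm Inc})$ in place of $(\mathcal T,W^*)$.*

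Appendix VII contains the proof. This guarantee concerns pure equilibria and is weaker than iterated dominance.

### B. Exact Runtimes

Now let the round end at the random time $T(\mathcal S)$ when the returned loads first total at least $1$. Prizes go to workers who have finished by then. Replace the runtime $1/\Psi(\mathcal S)$ by $\mathbb E[T(\mathcal S)]$ in all costs and in (5).

**Proposition 2.** *With exact runtimes, participation can be guaranteed at cost at most $(1+O(\sqrt\eta))W^*$, where $W^*$ is still defined by (3).*

Appendix VIII contains the proof. Thus the benefit of staggering does not rest on applying an asymptotic formula to small groups.

## VI. Conclusion

In the model of Section II, guaranteeing participation costs a worst-case factor of about $\ln N$ with flat rewards, and about $\ln\ln N$ with rank prizes and runtime-optimal loads. Staggered loads remove the loss asymptotically when no worker holds a substantial share of the team's speed. We do not know whether the rate $\eta^{2/3}$ is optimal. Our lower bounds concern iterated dominance, and the cost of weaker uniqueness requirements is also open.

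## Appendix I: Proof of Theorem 1

Invite $\mathcal T$ with runtime-optimal loads, label it by nonincreasing speed, and set $q_t=c_t/\Phi([t])$. Then (5) holds. By (4) and $\Phi([t])\ge t\phi_t$,

$$
W=W^*+\sum_t c_t\Big(\frac1{\Phi([t])}-\frac1\Phi\Big)\le W^*\sum_t\frac{\phi_t}{\Phi([t])}\le H_NW^*.
$$

For the lower bound, take $c_i=\phi_i=1$ for all workers and $\gamma=N/\ln N$. Then $W^*=1+1/\ln N$. Condition (5) forces $q_t\ge1/\Psi([t])\ge1/t$. With $n$ invited workers,

$$
W\ge\gamma/n+\ln n\ge1+\ln\gamma\ge(\ln N-\ln\ln N)W^*.\qquad\blacksquare
$$

## Appendix II: Proof of Theorem 2

**Upper bound.** List the team's speeds as $\phi_{(1)}\ge\phi_{(2)}\ge\cdots$. The indices $j$ with $j\phi_{(j)}<\Phi/(2H_N)$ carry total speed less than $\Phi/2$. Let $n$ be the largest index not of this kind, invite the $n$ fastest members, and put $u=\phi_{(n)}$. Then

$$
\Phi(\mathcal I)\ge\Phi/2,\qquad nu\ge\Phi/(2H_N).
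$$

Label $\mathcal I$ by nonincreasing offset. Let $m$ be the least index with $\Phi([m])\ge nu/2$.

Consider $t<m$. Since $tu\le\Phi([t])<nu/2$, we have $t<n/2$. For $t\in\mathcal S\subseteq\mathcal I$, let $\pi_t(\mathcal S)$ be the probability that $t$ is first in $\mathcal S$ and $Z_t\le1$. Let $G(\mathcal S)$ be the probability that $Z_j>s_t$ for all $j\in\mathcal S$, and put $h(\mathcal S)=\sum_{j\in\mathcal S}h_j$.

Given the latter event, the variables $Z_j-s_t$ are independent and stochastically dominate exponentials of rates $h_j$. For $j\ge t$ they are exactly exponential. Hence

$$
\pi_t(\mathcal S)\ge G(\mathcal S)\int_0^{1-s_t}h_te^{-vh(\mathcal S)}dv\ge G(\mathcal S)\frac{\alpha_th_t}{h(\mathcal S)},\qquad
\pi_t(\mathcal I)\le G(\mathcal I)\frac{h_t}{\sum_{j\ge t}h_j}.
$$

As $G(\mathcal S)\ge G(\mathcal I)$, (2) gives $\pi_t(\mathcal I)/\pi_t(\mathcal S)\le2C^3|\mathcal S|/n$.

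Give $t$ only a first prize, scaled so that $V_t(\mathcal I)=2C^3c_t/(nu)$. Then

$$
V_t(\mathcal S)\ge\frac{c_t}{|\mathcal S|u}\ge\frac{c_t}{\Phi(\mathcal S)}.
$$

By (4) and $\Phi([m-1])<nu/2$, these prizes cost at most $C^3W^*$ in expectation.

Give each $t\ge m$ the flat reward $c_t/\Phi([t])$, which also satisfies (5). These rewards total at most

$$
W^*\sum_{t\ge m}\frac{\phi_t}{\Phi([t])}\le W^*\Big(1+\ln\frac{\Phi(\mathcal I)}{\Phi([m])}\Big)\le W^*\big(1+\ln(4H_N)\big).
$$

The time cost is at most $2W^*$, which proves the upper bound.

**Lower bound.** Give all workers the same shape, and let $c_j=\phi_j=1/(j+N^{2/3})$. Their total speed is $\frac13\ln N+O(1)$. Let $\epsilon=1/\ln\ln N$, and let $\gamma$ be $\epsilon$ times this total. The team contains everyone, and $W^*=1+\epsilon$.

Take any mechanism satisfying (5), with $n=|\mathcal I|$, and relabel the invited workers accordingly. The $Z_i$ are identically distributed, so

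$$
|\mathcal S|V_t(\mathcal S)=|\mathcal S|q_t+\sum_jp_t^j\Pr(\text{at least }j\text{ members of }\mathcal S\text{ finish in time}).
$$

The right side is nondecreasing in $\mathcal S$. Thus $V_t(\mathcal I)\ge(|\mathcal S|/n)V_t(\mathcal S)$.

Let $\mathcal D$ be the invited workers other than the $\lfloor\epsilon n\rfloor$ fastest. The $j$-th fastest invited worker has speed at most $1/j$. Therefore $|\mathcal D|\ge(1-\epsilon)n$ and $\Phi(\mathcal D)\le1+\ln(1/\epsilon)$.

Put $\Delta=2+\ln(1/\epsilon)$ and apply (5) to $[t]\cup\mathcal D$. Since $\phi_t\le1$,

$$
V_t(\mathcal I)\ge\frac{(1-\epsilon)\phi_t}{\Phi([t-1])+\Delta}\ge(1-\epsilon)\ln\frac{\Phi([t])+\Delta}{\Phi([t-1])+\Delta}.
$$

Summing over $t$ yields

$$
W\ge(1-\epsilon)\Big(\frac{\gamma}{\Phi(\mathcal I)}+\ln\frac{\Phi(\mathcal I)}\Delta\Big)\ge(1-\epsilon)\ln\frac\gamma\Delta.
$$

Dividing by $1+\epsilon$ gives $\ln\ln N-O(\ln\ln\ln N)$. ∎

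## Appendix III: Proof of Lemma 1

The range of the offsets follows from $\delta\le\sigma$. For $j>t$, the labeling gives $s_t-s_j\ge\delta\sum_{k=t+1}^jx_k>0$.

Put $\mathcal D=\mathcal T\setminus\mathcal S$. All its labels exceed $t$, and $x_j\le\eta$. Hence

$$
\sum_{j\in\mathcal D}(s_t-s_j)\ge\frac\delta\eta\sum_{j\in\mathcal D}x_j\sum_{k\in\mathcal D,\,k\le j}x_k\ge\frac{\delta x^2}{2\eta}.
$$

By (2), worker $1$ contributes at least $\eta\Phi/C$ to $\Psi(\mathcal S)$. The other members of $\mathcal S$ have total speed $(1-x-\eta)\Phi$, and each loses at most a fraction $C\delta^2$ of his speed. This proves (8). ∎

## Appendix IV: Proof of Theorem 3

Set

$$
\delta=\eta^{1/3},\qquad\beta=\eta+C\delta^2,\qquad K=\frac{\delta}{2C\eta},\qquad\rho=e^{2\beta+1/K}.
$$

Choose a constant $\eta_0>0$ such that $\eta\le\eta_0$ implies $\delta\le\sigma$, $\beta\le1/4$ and $e^{K/16}\ge C/\eta$.

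If $\eta>\eta_0$, invite only the team's fastest worker, use his runtime-optimal offset, and pay his cost. Then $W\le W^*/\eta_0$, which satisfies the claimed bound.

Otherwise use (6). Give worker $t$ only a first prize, scaled so that $V_t(\mathcal T)=\rho c_t/\Phi$. This is possible because he wins with positive probability.

Fix $[t]\subseteq\mathcal S\subseteq\mathcal T$, with missing share $x$. To win in $\mathcal T$, worker $t$ must win in $\mathcal S$, and every $j\in\mathcal T\setminus\mathcal S$ must have $Z_j>s_t$. These events are independent. By (2) and (7),

$$
V_t(\mathcal T)\le V_t(\mathcal S)\prod_{j\in\mathcal T\setminus\mathcal S}e^{-h_j(s_t-s_j)}\le V_t(\mathcal S)e^{-Kx^2}. \tag{9}
$$

Thus (5) follows once we show $\Phi/\Psi(\mathcal S)\le\rho e^{Kx^2}$.

If $x\le1/4$, then (8) and $2x\le1/K+Kx^2$ give

$$
\frac{\Phi}{\Psi(\mathcal S)}\le\frac1{1-x-\beta}\le e^{2x+2\beta}\le\rho e^{Kx^2}.
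$$

If $x>1/4$, then (8) gives $\Phi/\Psi(\mathcal S)\le C/\eta\le e^{K/16}\le\rho e^{Kx^2}$.

The case $x=0$ also shows $1/\Psi(\mathcal T)\le\rho/\Phi$. Hence $W\le\rho W^*$, and $\rho=1+O(\eta^{2/3})$. ∎

## Appendix V: Proof of Theorem 4

We use Hoeffding's inequality [18]: a sum of at most $n$ independent Bernoulli variables deviates from its mean by at least $g$, in a given direction, with probability at most $e^{-2g^2/n}$. Put

$$
g=\sqrt{n\ln n},\quad\delta=(12C\xi)^{1/5},\quad\beta=\eta+(C+1)\delta^2,\quad B=4C^3W^*/\sigma.
$$

Since $1/n\le\eta\le R/n$ and $g\ge1$, we have $1/n\le\eta\le\eta g\le\xi$. For small $\xi_0$, we also have $\delta\le\sigma$, $\beta\le1/2$ and $R=\xi g/\ln n\le g$.

Use (6), and let $m_t=\sum_{j\in\mathcal T}\Pr(Z_j\le s_t)$. Pay worker $t$ the flat reward $c_t/((1-\beta)\Phi)$. Add the bonus $B$ if he finishes in time with at most $m_t-g$ workers ahead of him.

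**Cost.** Under full participation, every worker with $Z_j\le s_t$ is ahead of $t$. His bonus therefore has probability at most $e^{-2g^2/n}=n^{-2}$. A union bound gives the probability claim. By (8),

$$
W\le\frac{W^*}{1-\beta}+\frac Bn=(1+O(\xi^{2/5}))W^*.
$$

**Guarantee.** Fix $[t]\subseteq\mathcal S\subseteq\mathcal T$, with missing share $x$. If $x\le\delta^2$, the flat reward suffices by (8). Suppose $x>\delta^2$.

For $0\le v\le1$, (2) gives $\Pr(Z_j\le s_j+v)\ge v/(2C)$. By (7), the absent workers contribute at least $\delta^5/(4C\eta)\ge3g$ to $m_t$.

Let $v=(\sigma/C)\min\{1,g/|\mathcal S|\}$. Each $Z_j$ has density at most $C$. Hence the number of workers $j\in\mathcal S\setminus\{t\}$ with $Z_j\le s_t+v$ has mean at most $m_t-2g$. It is at most $m_t-g$ with probability at least $1-n^{-2}\ge1/2$.

Independently, $Z_t\le s_t+v\le1$ with probability at least $v/(2C)$. The expected bonus is therefore at least

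$$
\frac{Bv}{4C}=CW^*\min\Big\{1,\frac g{|\mathcal S|}\Big\}\ge CW^*\frac{\phi_t}{\Phi(\mathcal S)}\ge\frac{c_t}{\Psi(\mathcal S)}.
$$

The first inequality uses $R\le g$, and the second uses (2) and (4). ∎

## Appendix VI: Proof of Theorem 5

Take $m=\lceil N^{1/2-\epsilon}\rceil$ fast workers of shape $\bar b$ and speed $1/m$. Take $N-m$ slow workers of shape $\underline b$ and speed $1/(N-m)$. Let $c_i=\phi_i$ and $\gamma=2$. The team contains everyone, $W^*=2$, and $R$ and $\eta$ are as claimed.

Suppose that, along a subsequence, mechanisms satisfying (5) and the prize bound cost $2+o(1)$. By (5), their expected payments are at least $\Phi(\mathcal I)/\Psi(\mathcal I)\ge1$. Hence $\Psi(\mathcal I)\to2$.

**Step 1: an absence that workers must be insured against.** Fix $s^*(\underline b)<u<u'<s^*(\bar b)$. Call a slow worker *regular* if he is invited with offset in $[s^*(\underline b)/2,u]$. Call a fast worker regular if he is invited with offset at least $u'$.

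By strict concavity of $f$, the platform loses at least a fixed fraction of the speed of each irregular worker. So a fraction $1-o(1)$ of each type is regular.

Let $k$ be the least label with $\Phi([k])\ge1/4$, and let $\mathcal D$ be the regular fast workers outside $[k]$. Eventually $\Phi(\mathcal D)\ge1/2$. For $\mathcal S=\mathcal I\setminus\mathcal D$ we then have $\Psi(\mathcal S)\le3/2$, so

$$
V_t(\mathcal S)\ge\tfrac23\phi_t\qquad(t\le k). \tag{10}
$$

**Step 2: this absence barely changes rewards.** Fix $t\le k$ and condition on $Z_t=z\le1$. If $z\le u'$, no member of $\mathcal D$ is ahead of $t$, so his position is the same in $\mathcal S$ and $\mathcal I$.

If $z>u'$, let $J$ and $L$ count the workers ahead of him in $\mathcal S$ and $\mathcal D$, respectively. They are independent, and $L\le m$. Each regular slow worker other than $t$ is ahead with probability bounded away from $0$ and $1$. Thus $J$ has variance $\nu=\Omega(N)$, uniformly in $t$ and $z$.

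Let $\theta=N^{(\epsilon-1)/2}$. The law proportional to $e^{-\theta j}\Pr(J=j)$ is again that of a sum of independent Bernoulli variables. Each success probability $p$ falls by

$$
\frac{p(1-p)(1-e^{-\theta})}{1-p+pe^{-\theta}}\ge\frac{\theta p(1-p)}2.
$$

The new mean is therefore at most $\mathbb EJ-\theta\nu/2$.

Such a law is unimodal, with every mode within distance $1$ of its mean [19]. For large $N$, we have $m+1\le\theta\nu/4$. It follows that

$$
\Pr(J=j-l)\ge e^{-\theta m}\Pr(J=j)\qquad(0\le l\le m,\ \ j\ge\mathbb EJ-\theta\nu/4).
$$

For these $j$, averaging over $L$ gives $\Pr(J+L=j)\ge e^{-\theta m}\Pr(J=j)$. By Hoeffding's inequality, the remaining values of $J$ have total probability $e^{-\Omega(N^\epsilon)}$. Since $\theta m\to0$ and prizes lie in $[0,2N^d]$,

$$
V_t(\mathcal I)\ge(1-o(1))V_t(\mathcal S)-2N^de^{-\Omega(N^\epsilon)}\qquad(t\le k). \tag{11}
$$

**Step 3: total cost.** Use (10) and (11) for $t\le k$. For the other workers, (5) gives $V_t(\mathcal I)\ge\phi_t/2$. Expected payments are thus at least

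$$
\tfrac12\Phi(\mathcal I)+\tfrac16\Phi([k])-o(1)\ge1+\tfrac1{24}-o(1).
$$

The time cost is at least $1$, which contradicts $W=2+o(1)$. ∎

## Appendix VII: Proof of Proposition 1

The auxiliary market has optimal team $\mathcal T'$ and benchmark $W^{\rm Inc}$. The cost bounds therefore hold when all slots are filled. Call a worker *cheap* if $c_i\le\omega\phi_i$. Each class has at least as many cheap workers as slots.

Suppose $t$ is the lowest empty slot in a pure equilibrium. Some cheap worker of its class has not applied. If he applied, all slots in $[t]$ would be filled and he would hold one of them. His payoff would be nonnegative by (5), a contradiction.

For existence, process each class in priority order. Let a worker apply if no slot is left, or if the next free slot gives him a nonnegative payoff when all slots are filled. Every cheap worker applies, so all slots are filled and no applicant gains by leaving. A non-applicant who deviated would receive the slot he rejected, with all slots still filled. His payoff would be negative. ∎

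## Appendix VIII: Proof of Proposition 2

Assume all offsets lie in $[\sigma,1-\sigma]$. Put

$$
U(z)=\sum_{i\in\mathcal S}w_i\mathbf 1\{Z_i>z\},\quad M=\mathbb EU(1),\quad\bar w=\max_{i\in\mathcal S}w_i,\quad\eta_{\mathcal S}=\max_{i\in\mathcal S}\frac{\psi_i}{\Psi(\mathcal S)}.
$$

Then $\Psi(\mathcal S)T(\mathcal S)>z$ exactly when $U(z)>M$. By (2), $\bar w/M\le C^2\eta_{\mathcal S}$.

For $v>0$, the variable $U(1+v)$ has mean at most $Me^{-v/C}$ and variance at most $\bar wMe^{-v/C}$. Chebyshev's inequality gives

$$
\Pr(U(1+v)>M)\le\frac{\bar w}{M}\,\frac{e^{-v/C}}{(1-e^{-v/C})^2}\le\frac{C^4\eta_{\mathcal S}}{v^2}.
$$

Integrating the minimum of this bound and $1$ yields

$$
\mathbb E[T(\mathcal S)]\le\frac{1+2C^2\sqrt{\eta_{\mathcal S}}}{\Psi(\mathcal S)}. \tag{12}
$$

Now repeat Appendix IV. The first finisher is always paid, and the proof of (9) is unchanged.

- If $x\le1/4$, then $\Psi(\mathcal S)\ge\Phi/2$ and $\eta_{\mathcal S}\le2\eta$. Multiplying $\rho$ by $1+2C^2\sqrt{2\eta}$ covers the extra factor in (12), including in the platform's time cost.
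- If $x>1/4$, the extra factor is at most $1+2C^2$. Decrease $\eta_0$ so that $e^{K/16}\ge(1+2C^2)C/\eta$.
- If $\eta>\eta_0$, pay the team's fastest worker his exact expected cost. Then $W\le(1+2C^2)W^*/\eta_0$.

Participation is therefore guaranteed at cost at most $(1+O(\sqrt\eta))W^*$. ∎
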